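# Tracking Rare Transition Markov Chains Without Global Identifiability: Three Scaling Laws

Claude

*Autonomous unpublished manuscript*

***Abstract*—Existing guarantees for tracking a Markov chain by adaptive social learning (ASL) assume that every pair of hypotheses can be distinguished by some agent. This work removes that assumption. We consider a fixed finite irreducible chain with jump probabilities of order ε, and conditionally independent observations with bounded log-likelihood ratios. We prove that, as ε → 0, the optimal error probability is of order ε log(1/ε), is of order ε log²(1/ε), or stays bounded away from zero. A finite test on the model decides which case occurs. For the ε log²(1/ε) law we obtain the exact leading constant. Over any fixed primitive network, every agent attains the optimal vanishing order, and this constant, by locally post-processing the beliefs of a suitably weighted ASL recursion, given knowledge of the transition rates.**

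***Index Terms*—Adaptive social learning, hidden Markov model, identifiability, nonlinear filtering, rare transitions.**

## I. Introduction and Background

In social learning, $K$ agents combine private observations with their neighbors' beliefs to identify a true state in a finite set $\Theta$ of $H\ge2$ hypotheses [1], [2]. At time $i$, agent $k$ observes $\boldsymbol x_{k,i}$, whose likelihood under hypothesis $\theta$ is $L_k(\cdot|\theta)$. The *adaptive social learning* (ASL) strategy [3] discounts old evidence through a parameter $\delta\in(0,1)$:

$$\boldsymbol\psi_{k,i}(\theta)\propto L_k^{g_k}(\boldsymbol x_{k,i}|\theta)\,\boldsymbol\mu_{k,i-1}^{1-\delta}(\theta),\qquad \boldsymbol\mu_{k,i}(\theta)\propto\prod_{\ell=1}^K[\boldsymbol\psi_{\ell,i}(\theta)]^{A_{\ell k}}. \tag{1}$$

Here $A$ is the combination matrix, and the standard choice of exponents is $g_k=1$.

Khammassi, Bordignon, Matta and Sayed [4] let the true state be an irreducible Markov chain $\boldsymbol\theta_i$ with transition probabilities

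$$P(a,b)=\varepsilon q_{ab}\quad(b\ne a),\qquad P(a,a)=1-\varepsilon q_a,\qquad q_a\triangleq\sum_{b\neq a}q_{ab}. \tag{2}$$

They showed that ASL has vanishing error when $\delta\to0$ and $\varepsilon/\delta\to0$. In [5] they showed that it can reach the order $\varepsilon\log(1/\varepsilon)$ of the centralized Bayesian filter, whose exact asymptotics are due to Khasminskii and Zeitouni [6]. Related work treats smoothing [7], the entropy rate [8], and sliding-window rules [9].

The tracking results of [4]–[6] rest on *global identifiability*: distinct hypotheses must induce distinct joint observation laws. This condition is necessary when the state is static. When the state moves, two hypotheses that look identical may still be separated by the route and timing of the transitions leading to them.

Two earlier results address this possibility. For continuous-time chains in white noise, van Handel [10] characterized when the stationary filtering error vanishes with the noise, without giving a rate. For *noiseless* observations, Travers and Crutchfield [11] proved that an observer of a minimal unifilar source synchronizes to its state exponentially fast. With noise, synchronization is repeatedly lost and must be regained. To our knowledge, the resulting error has not been determined.

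This work determines its order for every chain of the form (2), under the observation assumptions below. In particular, the $\varepsilon\log(1/\varepsilon)$ law is not universal among trackable models. There is exactly one other law, $\varepsilon\log^2(1/\varepsilon)$, and we compute its constant.

## II. Assumptions

The rates $q_{ab}$, the likelihoods and the network are fixed as $\varepsilon\to0$. The chain starts from its stationary law $p$, which does not depend on $\varepsilon$.

**Assumption 1 (Bounded log-likelihood ratios)** *There is $B>0$ such that $|\log (L_k(x|a)/L_k(x|b))|\le B$ for all $k,x,a,b$.* □

**Assumption 2 (Statistical model)** *Given the state path, the observations are independent over time and across agents, with $\boldsymbol x_{k,i}\sim L_k(\cdot|\boldsymbol\theta_i)$.* □

**Assumption 3 (Network)** *The initial beliefs are positive. The matrix $A$ is left-stochastic and primitive, with Perron vector $\pi$, where $A\pi=\pi$ and $\sum_k\pi_k=1$.* □

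Let $\boldsymbol x_i$ collect all observations at time $i$, and let $L=\prod_kL_k$. Let $D(a,b)$ be the KL divergence between $L(\cdot|a)$ and $L(\cdot|b)$, with expectation under $a$. Two states have the same *color*, written $[a]=[b]$, when $D(a,b)=0$. Global identifiability says that all states have different colors. We replace it by two weaker conditions, which will also turn out to be necessary.

**Condition LI (Local identifiability)** *For every $a$, the state $a$ and the states $b$ with $q_{ab}>0$ have pairwise distinct colors.* □

This is the invertibility condition of [10]. Under LI, for a state $b$ and a color $\gamma$, let $b\cdot\gamma$ be the unique state of color $\gamma$ among $b$ and its out-neighbors. If there is none, set $b\cdot\gamma=\dagger$, with $\dagger\cdot\gamma=\dagger$. For $\gamma\neq[b]$, let $q_b(\gamma)$ be the rate from $b$ to $b\cdot\gamma$, or zero if $b\cdot\gamma=\dagger$.

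Let $\mathcal P=\{(a,b):a\ne b,\ [a]=[b]\}$. The *pair chain* is the continuous-time chain that moves from $(a,b)\in\mathcal P$ to $(a\cdot\gamma,b\cdot\gamma)$ at rate $q_a(\gamma)$, and is killed when it leaves $\mathcal P$. It describes a true state $a$ together with a mistaken guess $b$ that follows the same colors. Pair constructions of this kind also appear in the noiseless theory [12].

A closed communicating class $R\subset\mathcal P$, on which there is no killing, is called *persistent*. With $\nu_R$ its stationary law, define

$$J_R\triangleq\sum_{(a,b)\in R}\nu_R(a,b)\sum_{\gamma\ne[a]}\left[q_a(\gamma)\log\frac{q_a(\gamma)}{q_b(\gamma)}-q_a(\gamma)+q_b(\gamma)\right]. \tag{3}$$

This quantity is finite and nonnegative. It vanishes exactly when $q_a(\cdot)=q_b(\cdot)$ throughout $R$.

**Condition DI (Dynamic identifiability)** *Every persistent class has $J_R>0$.* □

Under LI, this condition holds whenever states of the same color have distinct exit rates.

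## III. Optimal Tracking Without Global Identifiability

### A. Main result

Write $\lambda\triangleq\log(1/\varepsilon)$. The benchmark is the optimal centralized steady-state error

$$e(\varepsilon)\triangleq\lim_{i\to\infty}\min_{\hat\theta}\ \mathbb P\big[\hat\theta(\boldsymbol x_1,\dots,\boldsymbol x_i)\ne\boldsymbol\theta_i\big]. \tag{4}$$

The limit exists because the minimum is nonincreasing in $i$, by stationarity. No agent can have a smaller error.

Suppose LI and DI hold, and start the pair chain at $(a,b)$. Set $\boldsymbol J=J_R$ if it enters the persistent class $R$. Set $\boldsymbol J=\infty$ if it is killed, or if $(a,b)\notin\mathcal P$. Define $\kappa(a,b)\triangleq\mathbb E[1/\boldsymbol J]$.

For each two-step route $a\to b\to c$ with $q_{ab}q_{bc}>0$, define

$$D_{abc}\triangleq\min\{D(b,a),D(b,c)\},\qquad d_{abc}\triangleq\begin{cases}2,&[c]=[a],\\1,&[c]\ne[a],\end{cases}$$

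and let

$$\boxed{\ \Gamma\triangleq\sum_{a\to b\to c}p_a\,q_{ab}\,q_{bc}\;\frac{d_{abc}-\frac12}{D_{abc}}\;\kappa\big(c,\,a\cdot[c]\big).\ } \tag{5}$$

The state $a\cdot[c]$ is the guess of an observer who overlooks the visit to $b$. Thus $\Gamma>0$ exactly when some pair $(c,a\cdot[c])$ can reach a persistent class. This property depends only on the transition graph and its coloring.

**Theorem 1 (Three scaling laws)** *Under Assumptions 1–2, the following holds as $\varepsilon\to0$.*

1. *If LI and DI hold and $\Gamma=0$, then $e(\varepsilon)$ lies between two positive constant multiples of $\varepsilon\log(1/\varepsilon)$.*
2. *If LI and DI hold and $\Gamma>0$, then*
$$e(\varepsilon)=(\Gamma+o(1))\,\varepsilon\log^2(1/\varepsilon). \tag{6}$$
3. *Otherwise, $\liminf_{\varepsilon\to0}e(\varepsilon)>0$.*

*Suppose also that Assumption 3 holds, and that the agents run (1) with $\delta=1/\lambda$ and $g_k=1/(K\pi_k)$. Then statements 1 and 2 also hold for the steady-state error ($\limsup$ in time) of every agent that applies the rule of Sec. III-D to its own beliefs.*

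For doubly stochastic $A$ we have $g_k=1$, so the agents run standard ASL. The boundary between case 3 and the other cases is a discrete-time counterpart of [10, Theorem 4.2]. The new content lies in the rates, the constant and their decentralized attainment.

The proof occupies Secs. III-B to III-E. The positive constants $C$ and $\alpha$ may change from line to line and do not depend on $\varepsilon$. The decay rates $\alpha$ depend only on the chain and its coloring.

### B. Two lemmas

Assume LI and DI. For a state $b$ with $[b]=[\boldsymbol\theta_s]$, the *shadow* started from $b$ at time $s$ is defined by $b_s=b$ and $b_i=b_{i-1}\cdot[\boldsymbol\theta_i]$. A shadow that meets the true path stays on it. Define

$$M^b_{s,t}\triangleq\prod_{i=s+1}^t\frac{P(b_{i-1},b_i)}{P(\boldsymbol\theta_{i-1},\boldsymbol\theta_i)},\qquad Z^b_{s,t}\triangleq M^b_{s,t}\,\mathbb 1\{b_t\ne\boldsymbol\theta_t\},$$

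with both equal to zero if $b_t=\dagger$. Let $M_{s,t}$ and $Z_{s,t}$ be the sums over $b$.

**Lemma 1 (Decay of shadows)** *Conditionally on the path up to time $s$:*

*(a) $\mathbb E M_{s,t}\le H$.*

*(b) $\mathbb E Z_{s,t}^{1/2}\le Ce^{-\alpha\varepsilon(t-s)}$.*

*(c) If $\kappa(\boldsymbol\theta_s,b)=0$, then $\mathbb P[Z^b_{s,t}>0]\le Ce^{-\alpha\varepsilon(t-s)}$.*

*(d) If $\varepsilon(t-s)/\lambda\to\tau\in(0,\infty)$, then $\lambda^{-1}\log Z^b_{s,t}$ converges in law to $-\tau\boldsymbol J$, where the pair chain starts at $(\boldsymbol\theta_s,b)$.*

Part (b) is a rare-transition version of the exponential synchronization in [11].

*Proof:* (a) By LI, distinct moves of the true state induce distinct moves of a surviving shadow. Each factor of $M^b_{s,t}$ therefore has conditional mean at most one.

(b) The mean of $(Z^b_{s,t})^{1/2}$ is a row sum of $T^{t-s}$, where $T$ is indexed by $\mathcal P$. Its diagonal entries are
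$$\sqrt{(1-\varepsilon q_a)(1-\varepsilon q_b)}\le1-\varepsilon(q_a+q_b)/2,$$
and its entry from $(a,b)$ to $(a\cdot\gamma,b\cdot\gamma)\in\mathcal P$ is $\varepsilon\sqrt{q_a(\gamma)q_b(\gamma)}$. Hence $T\le I+\varepsilon G$ entrywise, where $G$ does not depend on $\varepsilon$ and generates a chain with killing, by the AM–GM inequality.

A closed class of $G$ without killing would force $q_a(\cdot)=q_b(\cdot)$ and no exit from $\mathcal P$. It would be a persistent class with $J_R=0$, contradicting DI. The vector $v$ of mean lifetimes is therefore finite and positive, and
$$(I+\varepsilon G)v=v-\varepsilon\mathbf 1\le(1-\alpha\varepsilon)v.$$
Iterating and summing over $b$ gives (b).

(c) Apply the same lifetime argument to the pair chain, restricted to the pairs reachable from $(\boldsymbol\theta_s,b)$.

(d) The jump chain of $(\boldsymbol\theta_i,b_i)$ is that of the pair chain. Its holding times, multiplied by $\varepsilon$, have means $1/q_a$ and bounded variances. It is killed or enters a persistent class after $O_{\mathbb P}(1)$ jumps.

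Suppose it enters $R$. By the ergodic theorem for the jump chain and Chebyshev's inequality, it spends $(\tau\nu_R(a,b)+o_{\mathbb P}(1))\lambda/\varepsilon$ steps at each $(a,b)\in R$. It jumps from there to color $\gamma$ a total of $(\tau\nu_R(a,b)q_a(\gamma)+o_{\mathbb P}(1))\lambda$ times. An idle step adds $\varepsilon(q_a-q_b)+O(\varepsilon^2)$ to $\log Z^b$, and a jump adds $\log(q_b(\gamma)/q_a(\gamma))$. The total is $-(\tau J_R+o_{\mathbb P}(1))\lambda$. ■

The second lemma is a form of the standard bound on network disagreement (see, e.g., [2]).

**Lemma 2 (Local access to pooled evidence)** *Let $g_k=1/(K\pi_k)$ and $\beta_{k,i}=\log(\boldsymbol\mu_{k,i}(a)/\boldsymbol\mu_{k,i}(b))$. For every agent $k$ and time interval $U$,*

$$\left|K\sum_{i\in U}\big(\beta_{k,i}-(1-\delta)\beta_{k,i-1}\big)-\sum_{i\in U}\log\frac{L(\boldsymbol x_i|a)}{L(\boldsymbol x_i|b)}\right|\le C(1+\delta|U|). \tag{7}$$

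*Proof:* In vector form, $\beta_i=A^{\mathsf T}(\zeta_i+(1-\delta)\beta_{i-1})$, where $\zeta_{k,i}$ is $g_k$ times the local log-likelihood ratio. Hence $\bar\beta_i=\pi^{\mathsf T}\beta_i$ satisfies
$$K\big(\bar\beta_i-(1-\delta)\bar\beta_{i-1}\big)=\log\frac{L(\boldsymbol x_i|a)}{L(\boldsymbol x_i|b)}.$$
The powers of $A^{\mathsf T}-\mathbf 1\pi^{\mathsf T}$ are summable in norm and $\zeta_i$ is bounded. Thus $\Delta_i=\beta_{k,i}-\bar\beta_i$ is bounded uniformly in $i$ and $\delta$. The difference in (7) equals $K\sum_{i\in U}(\Delta_i-\Delta_{i-1}+\delta\Delta_{i-1})$, which gives the bound. ■

### C. Lower bounds

We use a change of measure in the spirit of quickest-detection converses [13]. Relabel time so that the present is $n$. Let $\mathsf p(\xi,x)$ be the joint density of a path $\xi=(\xi_0,\dots,\xi_n)$ and observations $x=(x_1,\dots,x_n)$.

**Lemma 3 (Confusable paths)** *Let $\mathcal A$ be a set of pairs $(\xi,x)$. Let $\phi$ map each path occurring in $\mathcal A$ to a path with the same initial state and a different final state. Suppose that, for all $\xi'$ and $x$,*

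$$\sum_{\xi:\ \phi(\xi)=\xi',\ (\xi,x)\in\mathcal A}\mathsf p(\xi,x)\le\chi\,\mathsf p(\xi',x). \tag{8}$$

*Then $e(\varepsilon)\ge\mathbb P[\mathcal A]/(1+\chi)$.*

*Proof:* Reveal $\boldsymbol\theta_0$, which makes earlier observations irrelevant. The best resulting estimator has error $e'\le e(\varepsilon)$. If it is correct on $(\xi,x)\in\mathcal A$, it is wrong on $(\phi(\xi),x)$. By (8), $\mathbb P[\mathcal A]\le e'+\chi e'$. ■

**Case 3.** If LI fails, some state $a$ has an out-neighbor $b$ with the same color as a state $b'\ne b$, where $b'$ is $a$ or another out-neighbor. Take $n=\lceil1/\varepsilon\rceil$. Let $\mathcal A$ be the event that the path starts at $a$ and makes a single jump, to $b$. Let $\phi$ replace $b$ by $b'$. The observation law is unchanged, so (8) holds with $\chi=O(1)$. Since $\mathbb P[\mathcal A]$ is bounded away from zero, so is $e(\varepsilon)$.

If LI holds and $J_R=0$, run the true state and its shadow from the initial law $\nu_R$. Since $q_a(\cdot)=q_b(\cdot)$ on $R$, both are stationary chains with transitions (2). They have identical colors, so one observation sequence serves for both. They never coincide, so any estimate is wrong for at least one of them. Hence $e(\varepsilon)\ge1/2$.

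**Case 1.** Take $n=\lfloor\lambda/(2KB)\rfloor$. Let $\mathcal A$ be the event of exactly one jump, and let $\phi(\xi)$ be the constant path at $\xi_0$. Then $\chi\le Cn\varepsilon e^{KBn}\to0$, and $\mathbb P[\mathcal A]$ is of order $\varepsilon\lambda$.

**Case 2.** For a route $a\to b\to c$, a starting time $u$ and a length $m$, let $F$ be the event

$$\boldsymbol\theta_{u-1}=a,\qquad\boldsymbol\theta_u=\dots=\boldsymbol\theta_{s-1}=b,\qquad\boldsymbol\theta_s=c,\qquad\text{where } s\triangleq u+m. \tag{9}$$

For $m=O(\lambda)$ we have $\mathbb P[F]=(1+o(1))p_aq_{ab}q_{bc}\varepsilon^2$. Write $d=d_{abc}$ and

$$y\triangleq\frac{mD_{abc}}{\lambda},\qquad \tau\triangleq\frac{\varepsilon(n-s)}{\lambda},\qquad f(y)\triangleq\min\{1,(d-y)_+\}. \tag{10}$$

Note that $\int_0^\infty f(y)\,dy=d-\frac12$. Let $D_{\min}$ be the smallest divergence between distinct colors. Fix $\eta>0$, and take $n=\lceil C_2\lambda/\varepsilon\rceil$ with $C_2>\max_R1/J_R$.

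Consider the paths $\xi$ that satisfy the following conditions.

- There are at most $\lambda^2$ jumps, and exactly one sojourn between two jumps has length at most $2\lambda/D_{\min}$. This sojourn is described by (9), with $y<d$.
- $Z^{a\cdot[c]}_{s,n}\ge e^{-\lambda(f(y)-2\eta)}$.

Let $\phi(\xi)$ agree with $\xi$ before time $u$, and follow the shadow of $a\cdot[c]$ from time $s$. On $[u,s)$, let it equal $a$ if $D(b,a)\le D(b,c)$, and $a\cdot[c]$ otherwise. The new path has a different final state and $d$ fewer jumps, and

$$\mathbb P[\xi]/\mathbb P[\phi(\xi)]\le C\varepsilon^{d}e^{\lambda(f(y)-2\eta)}. \tag{11}$$

If $d=1$, let $W$ be the likelihood ratio of $x$ under $\xi$ versus $\phi(\xi)$. If $d=2$, let
$$W=\sum_v\prod_{i=v}^{v+m-1}\frac{L(x_i|b)}{L(x_i|a)},$$
summed over all intervals $[v,v+m)\subset[1,n]$ on which $\phi(\xi)$ has color $[a]$. Define $\mathcal A$ by the two path conditions together with

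$$W\le e^{\lambda(d-f(y)+\eta)}. \tag{12}$$

We first check (8). Fix $\xi'$, $x$, the route and $m$. By LI, a preimage of $\xi'$ is then determined by $u$. If $d=1$, the deleted visit is adjacent to a jump of $\xi'$, so there are at most $\lambda^2$ preimages. If $d=2$, the likelihood ratios of the preimages are distinct terms of the same sum $W$. Multiplying (11) by (12) and summing over routes and lengths gives $\chi\le C\lambda^3\varepsilon^\eta\to0$.

Next, given $\xi$, condition (12) holds with probability $1-o(1)$. For $d=1$, the mean of $\log W$ is $\lambda y=\lambda(d-f(y))$, and Hoeffding's inequality applies. For $d=2$, we have $d-f(y)=\max\{1,y\}$. The terms of $W$ whose intervals avoid $[u,s)$ have mean one, so their sum is at most $n\lambda$ with probability $1-o(1)$. There are fewer than $2m$ other terms. Their logarithms have means at most $\lambda y$, so by Hoeffding's inequality all of them are at most $e^{\lambda y+\lambda^{2/3}}$ with probability $1-o(1)$.

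Finally, given $F$ with $y<d$, the first path condition holds with probability $1-o(1)$, and Lemma 1(d) governs the second. Summing over $u$ and $m$, Fatou's lemma gives

$$\liminf_{\varepsilon\to0}\frac{\mathbb P[\mathcal A]}{\varepsilon\lambda^2}\ge\sum_{a\to b\to c}\frac{p_aq_{ab}q_{bc}}{D_{abc}}\int_0^d\!\!\int_0^{C_2}\mathbb P[\tau\boldsymbol J<f(y)-2\eta]\,d\tau\,dy,$$

where the pair chain starts at $(c,a\cdot[c])$. The inner integral equals $\kappa(c,a\cdot[c])\,(f(y)-2\eta)_+$. Applying Lemma 3 and letting $\eta\to0$ yields $\liminf e(\varepsilon)/(\varepsilon\lambda^2)\ge\Gamma$.

### D. The decision rule

Assume LI and DI. Let $w=\lceil C_1\lambda\rceil$ and $n=\lceil C_2\lambda/\varepsilon\rceil$, where $C_1$ and $C_2$ are sufficiently large constants. Again label the present as time $n$.

The agent computes all likelihood ratios below from its own beliefs through (7). The intervals have length $O(\lambda)$ and $\delta=1/\lambda$, so these ratios are accurate up to constant factors. A centralized observer can use the exact ratios, and the same analysis applies.

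**Step 1 (Segmentation).** Let $r_i$ be the most likely color on $(i-w,i]$, and set $\hat\gamma_0=r_0$. For $i\ge1$, set $\hat\gamma_i=r_i$ if $r_{i-2w+1}=\dots=r_i$, and $\hat\gamma_i=\hat\gamma_{i-1}$ otherwise. The times $t_1<\dots<t_N$ at which $\hat\gamma$ changes are called *switches*. Put $t_0=0$ and $t_{N+1}=n$.

**Step 2 (Evidence of an overlooked visit).** For each interval $U=(v,v+10w]\subset(0,n]$, let

$$\Lambda(U)\triangleq\frac{\text{largest likelihood on }U\text{ of a color sequence with at most two changes}}{\text{largest likelihood on }U\text{ of a color sequence with at most one change}}.$$

Assign $U$ to the first switch $t_j>v$, if there is one. Its contribution is $\Lambda(U)$ if $t_j\in U$, and $\varepsilon\Lambda(U)$ otherwise. Let $\Lambda_j$ be the largest contribution assigned to $t_j$, or zero if there is none. Set

$$\rho_j\triangleq\varepsilon\max\{1,\lambda^{-6}\Lambda_j\}. \tag{13}$$

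**Step 3 (Decision).** A *candidate* is a sequence of states $z_0,\dots,z_N$ with $[z_j]=\hat\gamma_{t_j}$, in which at most one index $j\ge1$ is marked as a *break*. Its weight is

$$\prod_{j=0}^Ne^{-\varepsilon q_{z_j}(t_{j+1}-t_j)}\prod_{j=1}^Nq_{z_{j-1}z_j}, \tag{14}$$

except that at a break the factor $q_{z_{j-1}z_j}$ is replaced by $\rho_j$. The agent outputs the last state of a candidate of maximum weight.

### E. Upper bounds

**A good event.** Call a sojourn between two jumps *short* if its length is at most $20w$. Call a time $i$ *pure* if the state is constant on $(i-w,i]$. Let $\mathcal E$ be the event that:

- no jump lies within $20w$ steps of $0$ or $n$;
- the window contains at most $\lambda^2$ jumps and at most one short sojourn;
- $r_i=[\boldsymbol\theta_i]$ at every pure time $i\in[-2w,n]$.

The first condition fails with probability $O(\varepsilon\lambda)$, and the second with probability $O(\varepsilon^2\lambda^4)$. For large $C_1$, the third fails with probability $O(\varepsilon)$, by Hoeffding's inequality and a union bound. Hence $\mathbb P[\mathcal E^c]=O(\varepsilon\lambda)$.

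**Accuracy of the segmentation.** A jump makes $w-1$ times impure. On $\mathcal E$, no three jumps lie within $20w$ steps, so any $2w$ consecutive times include a pure one. Attach each switch to the sojourn containing a pure time of the run that caused it. Consecutive switches have different colors and disjoint runs, so they are attached to distinct sojourns, in order.

In a sojourn of length at least $3w$, the estimate $\hat\gamma$ is correct from step $3w$ to the end of the sojourn. Any run that later changes $\hat\gamma$ begins after that end. Therefore each switch occurs at most $5w$ steps after the start of its sojourn.

It also follows that every sojourn starting in the window has a switch, with one possible exception. A visit (9) with $m<3w$ may be *missed*. It then has no switch, and if $[c]=[a]$, neither does the following sojourn.

We identify each switch with the jump that starts its sojourn. Moving the $t_j$ to these jumps, and replacing the exponentials in (14) by the corresponding powers of $1-\varepsilon q_{z_j}$, changes every log-weight by $O(\varepsilon w\lambda^2+\varepsilon^2n)=o(1)$. Thus, away from a missed visit, an unbroken stretch of a candidate of positive weight is a shadow. Its weight relative to the true states is the corresponding $M^b$, up to a factor $1+o(1)$.

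**Spurious evidence.** Call $U$ *clean* if the true color changes at most once in it. The true color sequence is then admissible in the denominator of $\Lambda(U)$. Hence $\Lambda(U)$ is at most a constant times a sum of $O(\lambda^2)$ likelihood ratios, each of mean one given the path. Define

$$V\triangleq\varepsilon\sum_{U\text{ clean}}\Lambda(U)+\sum_{\substack{U\text{ clean, within}\\ 5w\text{ of a jump}}}\Lambda(U).$$

On $\mathcal E$, every contribution of a clean interval is at most $V$. For paths with at most $\lambda^2$ jumps,

$$\mathbb E[V\mid\text{path}]\le C\lambda^5. \tag{15}$$

**Paths with no short sojourn.** On $\mathcal E$, all intervals are then clean, and the truth is an unbroken candidate. A wrong unbroken candidate can win only if $Z_{0,n}\ge1/2$. By Lemma 1(b), this has probability $O(\varepsilon)$ for large $C_2$.

A candidate with a break at a jump time $i$ can win only if
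$$C\varepsilon(1+\lambda^{-6}V)\,M_{0,i-1}M_{i,n}\ge1.$$
A jump at $i$ has conditional probability $O(\varepsilon)$. Markov's inequality, (15) and Lemma 1(a) bound the total probability over $i$ by $Cn\varepsilon^2=O(\varepsilon\lambda)$.

**Paths with one short sojourn.** Condition on the event $F$ in (9), with $m\le20w$, and put $t=n-s$. The path before $u$ and the path after $s$ are then independent. The latter is the chain started at $c$. Expectations of nonnegative functions of the former increase by a factor of at most $1/p_a$.

Let $\sigma$ be the first jump after $s$, and fix a small $\eta>0$. We discard the events $\{\sigma-s>\eta t\}$ and $\mathcal E\cap\{V>\lambda^6\}$. Their total conditional probability is at most $Ce^{-\alpha\eta\varepsilon t}+C/\lambda$.

Let $j^*$ index the first switch at or after $u$. An unclean interval contains both jumps $u$ and $s$. It starts before $u$, and no earlier than the preceding switch, so it is assigned to $t_{j^*}$. Consequently,

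$$\rho_j=\varepsilon\quad(j\ne j^*),\qquad \rho_{j^*}\ge\varepsilon.$$

The *repair* of an unbroken prefix $z_0,\dots,z_{j^*-1}$ is the candidate that keeps this prefix, breaks at $j^*$, and then uses the true states. Every repair ends at $\boldsymbol\theta_n$, and the repair of the true prefix has positive weight.

The interval $[u,\sigma]$ contains at most three jumps. With $\bar q=\max_aq_a$, set
$$Y=Ce^{2\bar q\varepsilon(\sigma-s)}.$$
Apart from break factors, this interval contributes at most $Y^{1/2}$ to a ratio of positive weights.

Suppose a winning candidate $z$ ends at a wrong state. Table I lists all possibilities, with $i$ denoting a jump time. Each inequality follows because $z$ weighs at least as much as the comparison candidate.

**TABLE I: Necessary conditions for an error.**

| | Break of $z$ | State of $z$ | Comparison candidate | Consequence |
|---|---|---|---|---|
| 1 | in $[u,\sigma]$ | any | repair of $z$ | $YZ_{\sigma,n}\ge1$ |
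| 2 | at $i>\sigma$ | wrong at $i-1$ | repair of $z$ | $YZ_{\sigma,i-1}Z_{i,n}\ge1$ |
| 3 | at $i<u$ | wrong at $u-1$ | repair of the truth | $YM_{0,i-1}Z_{i,u-1}Z_{\sigma,n}\ge1$ |
| 4 | at $i>\sigma$ | correct at $i-1$ | $z$ until $i-1$, then the truth, unbroken | $C\varepsilon M_{i,n}\ge1$ |
| 5 | at $i<u$ | correct at $u-1$ | the truth until $u-1$, then $z$, unbroken | $C\varepsilon M_{0,i-1}M_{i,u-1}\ge1$ |
| 6 | none | wrong at $u-1$ | repair of the truth | $YZ_{0,u-1}Z_{\sigma,n}\ge\varepsilon$ |
| 7 | none | correct at $u-1$ | repair of $z$ | $YZ^{a\cdot[c]}_{s,n}\ge\rho_{j^*}$ |

In row 7 the visit must have been missed, since otherwise $z$ would stay on the true path. Hence $z$ follows the shadow of $a\cdot[c]$. Starting its ratio at $s$ instead of $\sigma$ costs at most a second factor $Y^{1/2}$.

For rows 1–3, take square roots and apply Markov's inequality, Lemma 1(a)–(b), and the strong Markov property at $\sigma$. Summing over $i$ gives a factor $C\varepsilon t$ in row 2. In row 3 it gives
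$$\sum_{i<u}C\varepsilon e^{-\alpha\varepsilon(u-1-i)}\le C.$$
Since $\sigma-s\le\eta t$, these three rows have total probability at most
$$C(1+\varepsilon t)\,e^{\bar q\eta\varepsilon t-\alpha(1-\eta)\varepsilon t}.$$
For small $\eta$, this is at most $Ce^{-\alpha\varepsilon t}$ after decreasing $\alpha$.

Rows 4–5 have probability $O(n\varepsilon^2)=O(\varepsilon\lambda)$, by Lemma 1(a). The square-root argument bounds row 6 by $C\varepsilon^{-1/2}e^{-\alpha\varepsilon(u+t)}$, which is $O(\varepsilon)$ for large $C_2$. Altogether,

$$\mathbb P[\text{error},\mathcal E\mid F]\le \frac C\lambda+Ce^{-\alpha\varepsilon t}+\mathbb P[\text{row 7},\mathcal E\mid F]. \tag{16}$$

Multiply by $\mathbb P[F]=O(\varepsilon^2)$ and sum over $m\le20w$ and $t\le n$. The first two terms contribute $O(\varepsilon\lambda)$. If $\Gamma=0$, Lemma 1(c) bounds the last term by $Ce^{-\alpha\varepsilon t}$ for every route. The total error is then $O(\varepsilon\lambda)$, which completes case 1.

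**The leading term in case 2.** It remains to estimate row 7. Here $m<3w$. Consider $U=(u-1-w,\,u-1+9w]$. On $\mathcal E$, it contains the visit, a left margin of $w$ steps in state $a$, and a right margin of at least $6w$ steps in state $c$. It is assigned to $t_{j^*}$, and it contains $t_{j^*}$ when $d=1$. Thus $\Lambda_{j^*}\ge\varepsilon^{d-1}\Lambda(U)$.

A color sequence with at most one change is either wrong on an entire margin, or uses only the colors $[a]$ and $[c]$ during the visit. Its divergence from the true sequence is therefore at least $\min\{wD_{\min},mD_{abc}\}$. Take $C_1D_{\min}\ge2$. Hoeffding's inequality and a union bound over the sequences give
$$\log\Lambda(U)\ge\lambda\min\{y,2\}-\lambda^{2/3}$$
with probability $1-o(1)$. By (10) and (13), this implies $\rho_{j^*}\ge e^{-\lambda f(y)-o(\lambda)}$.

Since $\lambda^{-1}\log Y\to0$ in probability, Lemma 1(d) yields, for fixed $y$ and $\tau>0$,
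$$\limsup_{\varepsilon\to0}\mathbb P[\text{row 7},\mathcal E\mid F]\le\mathbb P[\tau\boldsymbol J\le f(y)].$$
The variables $(y,\tau)$ range over a bounded rectangle. By the reverse Fatou lemma, the error probability divided by $\varepsilon\lambda^2$ has upper limit at most

$$\sum_{a\to b\to c}\frac{p_aq_{ab}q_{bc}}{D_{abc}}\int_0^\infty\!\!\int_0^\infty\mathbb P[\tau\boldsymbol J\le f(y)]\,d\tau\,dy=\Gamma.$$

All bounds hold for every agent, uniformly over sufficiently late times. This completes the proof of Theorem 1. ■

The analysis in [4] involves two characteristic times, the adaptation time and the drift time $1/\varepsilon$. Case 2 exhibits a third. Visits lasting $O(\lambda)$ steps occur at a rate of order $\varepsilon^2\lambda$, and even the optimal observer overlooks them. The observer may then follow a wrong path that reproduces every subsequent color. Only the transition statistics can expose this path, which takes a *recovery time* of order $\lambda/\varepsilon$. The product of this rate and this duration is $\varepsilon\lambda^2$.

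## IV. Illustrative Examples

**A ring with all three laws.** Let the state move to its two nearest neighbors on $\mathbb Z_H$, with positive rates and pairwise distinct exit rates. Let the color be the position modulo $h$, where $h$ divides $H$ and $2\le h<H$.

For $h=2$, both neighbors of a state have the same color, so LI fails. For $h\ge3$, LI and DI hold, and a shadow keeps its offset from the truth forever. If $h=3$, overlooking the middle of $a\to a+1\to a+2$ produces the guess $a-1$, so $\Gamma>0$. If $h\ge4$, then $a\cdot[a\pm2]=\dagger$ and the routes with $c=a$ are harmless, so $\Gamma=0$.

In particular, four colors give the order $\varepsilon\log(1/\varepsilon)$ on any such fixed ring whose length is a multiple of four.

Cooperation can also change the order of a vanishing error. Take $H=12$, and let agents 1 and 2 receive noisy observations of the position modulo 2 and modulo 3, respectively. Table II gives the outcome. Global identifiability fails in every row.

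**TABLE II: Optimal error on the ring with twelve states.**

| Observers | Colors | Order of the error |
|---|---|---|
| Agent 1 alone | 2 | $1$ |
| Agent 2 alone | 3 | $\varepsilon\log^2(1/\varepsilon)$ |
| Both, connected | 6 | $\varepsilon\log(1/\varepsilon)$ |

**An explicit constant.** Consider the directed cycle $1\to2\to3\to4\to1$ with exit rates $q_1,\dots,q_4$. The agents observe only the parity of the state, with pooled divergence $D$ in both directions. There is one persistent class, formed by the pairs $(a,a+2)$, and $d_{abc}=2$ for every route. The flux $p_aq_a$ is the same for all $a$, so (3) and (5) give

$$\Gamma=\frac{3\,(q_1+q_2+q_3+q_4)}{2D\left[\dfrac{(q_1-q_3)^2}{q_1q_3}+\dfrac{(q_2-q_4)^2}{q_2q_4}\right]}.$$

For the rates $(1,1,2,2)$, the optimal error is $(9/D+o(1))\,\varepsilon\log^2(1/\varepsilon)$. If $q_1=q_3$ and $q_2=q_4$, then DI fails and the error is at least $1/2$.

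## V. Concluding Remarks

For conditionally independent observations with bounded log-likelihood ratios, a finite rare transition chain can be tracked consistently exactly when it is locally and dynamically identifiable. The optimal error then follows one of two laws, according to whether an overlooked visit can lead to a persistent wrong path. The beliefs of weighted ASL carry enough information for each agent to attain either law, including the exact constant of the $\varepsilon\log^2(1/\varepsilon)$ law, without additional communication.

We have not determined the leading constant in case 1 when global identifiability fails. Our rule also requires knowledge of $\varepsilon$, the rates and the color classes, and the network size is held fixed. Removing these restrictions remains open.
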